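# Conditional Hardness of Dimensionality Reduction for Easy Supervised Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of finding an effective subspace for regression. We consider binary classification with an isotropic explanatory vector $X\in\mathbb R^m$ whose tails are exponential, with any prescribed rate. The label is determined, with a margin, by a cubic polynomial in a constant number of linear features, so it can be learned in polynomial time. Assuming the randomized gap exponential time hypothesis, we prove that no polynomial-time algorithm can always find $m^{o(1)}$ linear features that retain $m^{-o(1)}$ bits about the label. Under the ordinary randomized exponential time hypothesis the same holds with $m^{\pm1/\mathrm{polyloglog}\,m}$. The proof rests on a new, almost polynomial hardness gap for finding a rank-one matrix in a subspace. If only the covariance of $X$ is controlled and $\mathrm{NP}\ne\mathrm{RP}$, then no constant number of informative features can be found efficiently even when one feature suffices. In that setting the contrast function of kernel dimensionality reduction cannot be approximated within any constant factor.

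## 1 Introduction

Dimensionality reduction is usually treated as a step that prepares for learning. Given a response $Y$ and an explanatory vector $X\in\mathbb R^m$, one looks for a matrix $B$ with few columns such that

$$Y\perp\!\!\!\perp X\mid B^TX, \tag{1}$$

and then fits a model to the features $B^TX$. The span of $B$ is called an *effective subspace*. It retains all of the mutual information between $X$ and $Y$.

Classical methods such as sliced inverse regression [3] find such subspaces under symmetry assumptions on $X$. Fukumizu, Bach and Jordan [1] proposed kernel dimensionality reduction (KDR) in order to remove these assumptions. Their contrast function is not convex, and they optimize it by gradient descent with annealing. The later consistency theorem [2] concerns a global minimizer of a related contrast. This leaves the question of whether any efficient algorithm can have the generality that KDR aims for.

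Polynomial-time algorithms are known for classes of multi-index models when $X$ is Gaussian or log-concave [4, 5, 6]. The known lower bounds for Gaussian $X$, such as [7], concern models in which prediction is itself difficult. Indeed, for Gaussian $X$ and a sufficiently regular regression function, the ability to evaluate that function yields an efficient dimensionality reduction [8]. Closer to our work are hardness results for restricted predictors, which begin with Blum and Rivest [9]. In particular, Khot and Saket [10] show that it is hard to weakly learn an intersection of two halfspaces by a function of constantly many halfspaces. These results restrict how the features may be used, so they do not bound the information in the features, and they do not concern isotropic data with light tails.

In this paper we show that, under standard complexity hypotheses, dimensionality reduction is intractable on problems for which prediction is easy. Our main result, Theorem 4, assumes an exponential time hypothesis and applies to isotropic $X$ with exponential tails. A constant number of features determine the label. Yet an efficient algorithm cannot retain more than a vanishing amount of information, even with almost polynomially many features. Theorem 6 drops the tail condition and assumes only $\mathrm{NP}\neq\mathrm{RP}$. It rules out any constant number of features for a one-dimensional effective subspace.

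The main tool concerns the *best separable state* problem of quantum information: does a given space of $D\times D$ matrices contain a matrix of rank one? Harrow and Montanaro [12], building on [11], showed under the exponential time hypothesis that this problem is hard with gap $\exp((\log D)^{\alpha})$ for every $\alpha<1/2$. This is the largest gap we know of in the literature. Theorem 2 raises it to $D^{1/\mathrm{polyloglog}\,D}$ by an elementary argument. The link between this problem and the moments of random vectors is due to Barak et al. [13].

## 2 Hardness of dimensionality reduction under exponential tails

### 2.1 Effective subspaces and the information in a projection

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathrm{Sym}_D$ for the real symmetric $D\times D$ matrices.

Let $\mathcal P_r$ be the class of distributions of $(X,Y)$ on $\mathbb R^m\times\{\pm1\}$, with $m$ arbitrary, that have the following properties. The label $Y$ is uniform. The vector $X$ has a density, mean zero and identity covariance. For some $m\times r$ matrix $B_0$ with orthonormal columns, $U=B_0^TX$ satisfies:

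- $Yq(U)\ge1$ almost surely, for some polynomial $q$ of degree three;
- the supports of $U$ given $Y=1$ and given $Y=-1$ are at distance at least $1/3$.

Thus $B_0$ satisfies Eq. (1). Prediction is easy in this class. Linear programming over the $O(m^3)$ monomials finds a cubic classifier consistent with the sample, and the Vapnik–Chervonenkis bound gives error $\varepsilon$ from $\mathrm{poly}(m,1/\varepsilon)$ observations.

For $\eta>0$, let $\mathcal P_{r,\eta}\subset\mathcal P_r$ consist of the distributions that also satisfy Bernstein's condition

$$\log E\,e^{\lambda a^TX}\le\frac{\lambda^2}{2(1-\eta|\lambda|)}\qquad(|a|=1,\ |\lambda|<1/\eta). \tag{2}$$

As $\eta\to0$, the right side tends to its value for the standard Gaussian.

We measure the usefulness of a matrix $B$ by its *advantage*,

$$\mathrm{Adv}(B)=\sup_{|h|\le1}E[Yh(B^TX)],$$

where $h$ ranges over all measurable functions bounded by one. The best classifier based on $B^TX$ has accuracy $(1+\mathrm{Adv}(B))/2$. Since the binary entropy satisfies $1-H(p)\le|2p-1|$, the mutual information in bits satisfies

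$$I(Y,B^TX)\le\mathrm{Adv}(B). \tag{3}$$

An algorithm *$(k,\varepsilon)$-reduces* a class if, for every distribution in the class with $m$ sufficiently large, it returns with probability at least $2/3$ a matrix $B$ with at most $k$ columns and $\mathrm{Adv}(B)\ge\varepsilon$. By Eq. (3), retaining $\varepsilon$ bits is enough for this.

Algorithms are randomized Turing machines that receive samples to any requested precision. All our distributions have explicit descriptions from which they can be sampled efficiently, and the lower bounds hold even if the algorithm is given the description. We may always increase $m$ by appending independent standard Gaussian coordinates. This preserves both classes, and deleting the corresponding rows of $B$ cannot decrease the advantage.

Throughout, $\zeta$ denotes a vector of independent coordinates with density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$.

**Lemma 1.** *If $|h|\le1$ and $Q$ has orthonormal columns, then $x\mapsto E\,h(x+\sigma Q^T\zeta)$ is $4\pi/\sigma$-Lipschitz.*

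*Proof.* Shifting $x$ by $z$ has the same effect as shifting $\zeta$ by $Qz/\sigma$. Each coordinate of $\zeta$ has Fisher information $16\pi^2$. By Cauchy–Schwarz, the derivative of the density of $\zeta$ in any unit direction therefore has $L^1$ norm at most $4\pi$. ∎

### 2.2 Rank-one matrices in a subspace

Call a 3-CNF formula on $n$ variables a *$(\Delta,\gamma)$-formula* if every variable occurs in at most $\Delta$ clauses, and either the formula is satisfiable or every assignment falsifies at least $\gamma n$ clauses. Call a space of matrices *$\delta$-flat* if $\|A\|\le\delta\|A\|_F$ for all of its elements.

**Theorem 2.** *Fix $\Delta$ and $\gamma>0$. There are constants $c,C>0$ with the following property. Given a $(\Delta,\gamma)$-formula and an integer $2\le\ell\le n$, one can compute in time $\mathrm{poly}(n,D)$ a rational basis of a subspace $\mathcal V\subset\mathrm{Sym}_D$, where*

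$$n/\ell\le\log D\le Cn(\log\ell)/\ell,$$

*such that:*

*(a) if the formula is satisfiable, then $aa^T\in\mathcal V$ for some unit vector $a$;*

*(b) otherwise $\mathcal V$ is $\exp(-cn/\ell^{10})$-flat.*

The vectors $e_i\pm e_j$ below come from the uniformity test of [11]. The fact that local measurements preserve product states is familiar from error reduction for unentangled proofs; see [12]. The new step is to encode an assignment in small blocks, so that one encoding can be tested many times.

*Proof.* **Construction.** Color the variables with $2\Delta+1$ colors so that variables sharing a clause have different colors. Split each color class into blocks of size $\ell$, adding dummy variables if necessary. There are $t$ blocks, with $n/\ell\le t\le n/\ell+2\Delta+1$. Put $d=\ell+1$ and $\mathbb R^D=(\mathbb R^d)^{\otimes t}$.

An assignment $y\in\{\pm1\}^\ell$ to a block is encoded by

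$$\varphi(y)=(y_0,y_1,\dots,y_\ell)/\sqrt d,\qquad y_0=1.$$

For $0\le i<j\le\ell$ and $s=\pm1$, let $w_{ijs}=(e_i+se_j)/\sqrt{2\ell}$. These vectors satisfy $\sum w_{ijs}w_{ijs}^T=I$. We read $(i,j,s)$ as the assertion $y_iy_j=s$. In particular, $(0,i,s)$ asserts that $y_i=s$. A false assertion has $w_{ijs}^T\varphi(y)=0$.

A *report* $o=(o_1,\dots,o_t)$ consists of one assertion for each block. Put $w_o=\bigotimes_bw_{o_b}$, so that $\sum_ow_ow_o^T=I$. A pair of reports $(o,o')$ is *rejected* if either of the following holds:

- (R1) for some block $b$, $o_b=(i,j,s)$ and $o'_b=(i,j,-s)$;
- (R2) for some clause, $o'$ asserts values for all of its variables, and these values falsify it.

Define

$$\mathcal V=\{A\in\mathrm{Sym}_D:\ w_o^TAw_{o'}=0\text{ for every rejected pair }(o,o')\}.$$

There are at most $D^2$ reports, and after rescaling the equations have integer coefficients. This gives the running time.

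**Proof of (a).** Take $a=\bigotimes_b\varphi(y_b)$ for a satisfying assignment. Every rejected pair contains a false assertion, so $aa^T\in\mathcal V$.

**Proof of (b).** Let $u,v$ be unit vectors. Draw $o$ and $o'$ independently, with probabilities $(w_o^Tu)^2$ and $(w_{o'}^Tv)^2$. For $A\in\mathcal V$, Cauchy–Schwarz gives

$$|u^TAv|=\Big|\sum_{o,o'}(u^Tw_o)(w_o^TAw_{o'})(w_{o'}^Tv)\Big|\le\|A\|_F\,\Pr[(o,o')\text{ is not rejected}]^{1/2}. \tag{4}$$

We reveal both reports a few blocks at a time. Given the revealed entries, the remaining parts of $o$ and $o'$ are still independent. Their laws have the same form as before, with $u$ and $v$ contracted against the revealed vectors $w$ and normalized. We again call the resulting unit vectors $u$ and $v$.

We first read an assignment from them. For an unrevealed block $b$, expand in that tensor factor:

$$u=\sum_ie_i\otimes u_i,\qquad v=\sum_ie_i\otimes v_i.$$

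The assertion $(i,j,s)$ has probability $|u_i+su_j|^2/(2\ell)$ under $u$, and similarly under $v$. Choose $i$ with $|u_i|^2\ge1/d$. Choose signs $s_j$ with $\langle u_i,s_ju_j\rangle\ge0$ and $s_i=1$. The conditional probability $\pi_b$ of (R1) at block $b$ satisfies

$$\pi_b\ge\sum_{j\ne i}\frac{|u_i+s_ju_j|^2\,|v_i-s_jv_j|^2}{4\ell^2}\ge\frac1{4d^3}\Big|v-\Big(\sum_js_je_j\Big)\otimes v_i\Big|^2.$$

Set $y_b=s_0(s_1,\dots,s_\ell)$, and let $P_b$ project the factor $b$ onto $\varphi(y_b)$. Then

$$|v-P_bv|^2\le4d^3\pi_b. \tag{5}$$

Extend $y$ arbitrarily to the revealed blocks. Suppose that fewer than $\gamma n$ clauses meet the revealed blocks. Then $y$ falsifies a clause that lies entirely in unrevealed blocks. We claim that revealing its blocks, of which there are at most three, causes rejection with conditional probability at least $1/(12d^9)$.

This is clear if one of these blocks has $\pi_b\ge1/(12d^9)$. Otherwise let $P$ be the product of their commuting projections $P_b$. Eq. (5) gives $|v-Pv|^2\le d^{-6}$, and hence $|Pv|^2\ge1/2$. Let $T$ contract these factors against the vectors $w_{0is}$ that assert the falsifying values. Then $\|T\|\le1$, and each such vector has inner product $\sqrt{2/(\ell d)}\ge\sqrt2/d$ with the corresponding $\varphi(y_b)$. Therefore

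$$|Tv|\ge(\sqrt2/d)^3|Pv|-|v-Pv|\ge d^{-3}.$$

So (R2) occurs with probability at least $|Tv|^2\ge d^{-6}$, which proves the claim.

The blocks revealed in one stage meet at most $3\ell\Delta$ clauses. We can therefore carry out at least $\gamma n/(3\ell\Delta)$ stages. The probability in Eq. (4) is at most $\exp(-\gamma n/(36\Delta\ell d^9))$, and (b) follows. ∎

### 2.3 From matrix subspaces to classification problems

Fix $\eta>0$ and put

$$p=\lceil2/\eta^2\rceil,\qquad\nu=2p+1,\qquad r=\nu(\nu+1)/2. \tag{6}$$

For example, $\eta=\sqrt2$ gives $r=6$. Given a nonzero subspace $\mathcal V\subset\mathrm{Sym}_D$, let $\mathcal U=\mathrm{Sym}_\nu\otimes\mathcal V\subset\mathrm{Sym}_{\nu D}$. We identify $\mathcal U$, with the Frobenius inner product, with $\mathbb R^m$.

Let $g_1,\dots,g_p$ be standard Gaussian vectors in $\mathbb R^{\nu D}$, let $Y$ be a uniform sign, and let $\zeta\in\mathbb R^m$, all independent. Define

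$$Z=\frac1{\sqrt{2p}}\sum_{l=1}^p\Pi_{\mathcal U}(g_lg_l^T-I),\qquad X=\chi\,\big(YZ+\rho\,m^{-1/2}\zeta\big). \tag{7}$$

Here $\Pi_{\mathcal U}$ is the orthogonal projection, and $0<\rho\le\min(1,\eta)$ is a constant that depends only on $\eta$ and is chosen below. Since $\mathrm{Var}(g^THg)=2\|H\|_F^2$ for symmetric $H$, the vector $Z$ has identity covariance. We choose $\chi\in[0.97,1]$ so that $X$ does too.

**Theorem 3.** *The distribution in Eq. (7) has the following properties.*

*(a) If $aa^T\in\mathcal V$ for a unit vector $a$, it belongs to $\mathcal P_{r,\eta}$.*

*(b) Let the columns $H_1,\dots,H_k\in\mathcal U$ of $B$ be orthonormal, with $\|H_i\|\le\delta\le1/2$ for all $i$. Then $\mathrm{Adv}(B)\le C_\eta\,k\delta\log(m/\delta)$.*

*(c) If $\mathcal V$ is $\delta$-flat, so is $\mathcal U$.*

*Proof.* (a) The vector $X$ is centered, and it has a density because $\zeta$ does.

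For a unit $H\in\mathcal U$, we can write $\langle H,Z\rangle=\sum_j\mu_j(\gamma_j^2-1)$, where the $\gamma_j$ are independent standard Gaussians, $\sum\mu_j^2=1/2$ and $2|\mu_j|\le\sqrt{2/p}\le\eta$. The bound $\log Ee^{\mu(\gamma_j^2-1)}\le\mu^2/(1-2|\mu|)$ gives Eq. (2) for $\pm Z$. The noise contributes independent centered terms bounded by $\eta$. By Bernstein's bound they satisfy the same inequality multiplied by their variances. Summing gives Eq. (2) for $X$.

Let $B_0$ be the isometry $S\mapsto S\otimes aa^T$ from $\mathrm{Sym}_\nu\cong\mathbb R^r$ into $\mathcal U$. As a symmetric matrix,

$$U/\chi=YU_0+E,\qquad U_0=\frac{W-pI}{\sqrt{2p}},\qquad W=\sum_{l=1}^pz_lz_l^T,$$

where $z_l=(I\otimes a^T)g_l$ and $\|E\|_F\le\rho/4$.

The matrix $W$ is positive semidefinite, has size $2p+1$ and has rank at most $p$. So the middle eigenvalue of $YU_0$ is exactly $-Y\sqrt{p/2}$. Eigenvalues are 1-Lipschitz in the Frobenius norm. Hence the two supports of $U$ are at distance at least $\chi(\sqrt2-1/2)>1/3$.

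It remains to find the polynomial. Let $S^\circ$ denote the traceless part of $S$, and put $x=\mathrm{tr}\,W$. Let $m_j$ be the average $j$th power of the eigenvalues of $W$. Cauchy–Schwarz gives $\omega:=m_2/m_1^2\ge2+1/p$ and $m_1m_3\ge m_2^2$. Thus

$$\nu^{-1}\mathrm{tr}\big((W^\circ)^3\big)=m_3-3m_1m_2+2m_1^3\ge m_1^3(\omega-1)(\omega-2)\ge\frac{x^3}{p\nu^3}.$$

Consider the odd cubic $q_0(S)=\mathrm{tr}((S^\circ)^3)-\lambda\,\mathrm{tr}\,S$. We have $-\mathrm{tr}\,U_0=(p\nu-x)/\sqrt{2p}$. For a small $\lambda>0$ depending on $p$, it follows that $q_0(U_0)\ge c_p(1+x^3)$ with $c_p>0$. Also

$$|q_0(U_0\pm E)-q_0(U_0)|\le C_p\,\rho\,(1+x^2).$$

For small $\rho$ we obtain $Yq_0(U/\chi)=q_0(U_0+YE)\ge c_p/2$, and rescaling gives $q$.

(b) We use Stein's method on Wiener chaos [14]. Let $F=B^TZ$. By Lemma 1, for $|h|\le1$ we have $E[Yh(B^TX)]=Ef(F)$, where $f$ is odd, bounded by one and $L$-Lipschitz with $L=4\pi\sqrt m/\rho$.

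Gaussian integration by parts gives, for smooth $\psi$ with bounded gradient,

$$E[F_i\psi(F)]=\sum_jE[\tau_{ij}\,\partial_j\psi(F)],\qquad\tau_{ij}=\frac1p\sum_lg_l^TH_iH_jg_l. \tag{8}$$

Here $E\tau=I$ and $\mathrm{Var}\,\tau_{ij}\le2\|H_iH_j\|_F^2\le2\delta^2$. Hence $E\|\tau-I\|_F\le\sqrt2\,k\delta$.

Let $G$ be an independent standard Gaussian vector in $\mathbb R^k$. Put

$$f_t(x)=Ef(x+\sqrt tG),\qquad\Psi(t)=Ef_t(\sqrt{1-t}\,F).$$

Then $\Psi(0)=Ef(F)$, and $\Psi(1)=0$ because $f$ is odd. We have $\nabla^2f_t(x)=t^{-1}E[f(x+\sqrt tG)(GG^T-I)]$, so Bessel's inequality gives $\|\nabla^2f_t\|_F\le\sqrt2/t$. By the heat equation and Eq. (8),

$$|\Psi'(t)|=\tfrac12\big|E\langle\nabla^2f_t(\sqrt{1-t}\,F),\,I-\tau\rangle\big|\le k\delta/t.$$

The Lipschitz property gives $|\Psi(0)-\Psi(t_0)|\le L\sqrt{2kt_0}$. Therefore

$$|Ef(F)|\le L\sqrt{2kt_0}+k\delta\log(1/t_0).$$

Taking $t_0=\delta^2/m$ proves (b).

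(c) A matrix $H\in\mathcal U$ consists of $\nu^2$ blocks $A_{ij}\in\mathcal V$, and $\|H\|^2\le\sum\|A_{ij}\|^2\le\delta^2\|H\|_F^2$. ∎

### 2.4 The lower bound

We use two hypotheses, both for randomized algorithms.

The *gap exponential time hypothesis* (Gap-ETH) [15, 16] states that, for some $\Delta$ and some $\gamma,c_1>0$, satisfiability of $(\Delta,\gamma)$-formulas cannot be decided in time $O(2^{c_1n})$. The bound on occurrences costs no generality, by the standard linear-size expander replacement.

The weaker *exponential time hypothesis* (ETH) makes the same statement for arbitrary 3-CNF formulas. By sparsification [17] and Dinur's quasi-linear PCP [18], ETH implies that for some $\Delta,\gamma$ and $b$, satisfiability of $(\Delta,\gamma)$-formulas cannot be decided in time $O(2^{n/(\log n)^b})$.

**Theorem 4.** *Let $\eta>0$, and let $r$ be given by Eq. (6).*

*(a) Assume Gap-ETH. For every $C$ there is $c>0$ such that no algorithm with running time $O(m^C)$ can $(m^c,m^{-c})$-reduce $\mathcal P_{r,\eta}$.*

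*(b) Assume ETH. There is an absolute constant $c_0$ such that no polynomial-time algorithm can $(K,1/K)$-reduce $\mathcal P_{r,\eta}$, where $K=m^{1/(\log\log m)^{c_0}}$.*

*Proof.* Suppose that an algorithm $(K,1/K)$-reduces the class in time $O(m^C)$, with $C\ge1$. We use it to decide $(\Delta,\gamma)$-formulas.

Construct $\mathcal V$ by Theorem 2, and write $\delta=\exp(-c_2n/\ell^{10})$ for the bound in part (b) of that theorem. If $\mathcal V=\{0\}$, reject. Otherwise form the distribution in Eq. (7) and pad it to dimension $m=rD^2$. Run the algorithm up to its time bound. Delete the padding rows of its output, and find an orthonormal basis $H_1,\dots,H_k$ of the column space. Compute the norms $\|H_i\|$ to accuracy $\delta/4$, and accept if one of the computed values exceeds $3\delta/2$.

If the formula is unsatisfiable, Theorem 3(c) shows that we reject. If it is satisfiable, the distribution is in $\mathcal P_{r,\eta}$, and the algorithm succeeds with probability at least $2/3$. By Theorem 3(b), some $\|H_i\|$ then exceeds $2\delta$ for large $n$, provided that

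$$K^2\delta\log(m/\delta)\to0. \tag{9}$$

The total time is $\mathrm{poly}(n)\exp(O(Cn(\log\ell)/\ell))$.

For (a), choose a constant $\ell$ so large that this time is $O(2^{c_1n})$. Since $\log m=O(n)$, Eq. (9) holds for $K=m^c$ when $c$ is small enough.

For (b), take $\ell=\lceil(\log n)^{b+1}\rceil$. The time is $2^{o(n/(\log n)^b)}$. We have $\log m\le n$ for large $n$, and $\log\log m\sim\log n$. Hence Eq. (9) holds with $c_0=10(b+1)+1$. ∎

The theorem applies to any learner whose predictor sees $X$ only through $m^c$ linear functions. Under Gap-ETH, for instance, no algorithm with running time $O(m^C)$ can train a network with a first layer of that width to accuracy $\frac12+m^{-c}$ on all of $\mathcal P_{r,\eta}$, whatever the later layers are.

## 3 One-dimensional effective subspaces

Without the tail condition we can take $r=1$ and weaken the complexity assumption. We use the following result of Guruswami, Raghavendra, Saket and Wu [19], in the form stated in [20].

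A *label cover* instance consists of a regular graph, a label set $[R]$, and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\lambda$ satisfies $e=\{u,v\}$ if $\pi_{eu}(\lambda_u)=\pi_{ev}(\lambda_v)$.

**Theorem 5** ([19, 20]). *For every $\alpha>0$ there is an integer $t$ such that, for every $\beta>0$, the following problem is NP-hard for some constants $R,R'$: distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\alpha$. The instances may be assumed to have these properties:*

- *every fiber of every $\pi_{ev}$ has at most $t$ elements;*
- *for each $v$ and $i\ne j$, $\pi_{ev}(i)=\pi_{ev}(j)$ for at most a fraction $\beta$ of the edges at $v$;*
- *any set containing a fraction $\phi$ of the vertices spans at least a fraction $\phi^2/2$ of the edges.*

**Theorem 6.** *Unless $\mathrm{NP}=\mathrm{RP}$, there are no constants $k$ and $\varepsilon>0$ for which a polynomial-time algorithm $(k,\varepsilon)$-reduces $\mathcal P_1$.*

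The subspace and the decoding in the proof follow [19, 20]. The additional difficulty is that the advantage allows arbitrary functions of the features, which can exploit arbitrarily small scales. We handle this by adding noise drawn from other vertices.

*Proof.* **Construction.** Let $\mathcal W$ be the space of families $b=(b_v)$, with $b_v\in\mathbb R^R$, such that

$$\sum_{i\in\pi_{eu}^{-1}(j)}b_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}b_{v,i}\qquad\text{for all }e=\{u,v\}\text{ and }j\in[R']. \tag{10}$$

If $\mathcal W=\{0\}$, reject. Otherwise give $\mathcal W$ the inner product $E_v\langle b_v,b'_v\rangle$, with $v$ uniform, and identify it with $\mathbb R^m$. Let $x(v,\xi)\in\mathcal W$ represent the functional $b\mapsto\langle b_v,\xi\rangle$.

Put $J=\lceil8k/\varepsilon\rceil$. Independently draw a uniform sign $Y$, uniform vertices $v_0,\dots,v_J$, and noise vectors $\zeta_0\in\mathbb R^m$ and $\zeta_1,\dots,\zeta_J\in\mathbb R^R$. Also draw $\xi\in\mathbb R^R$ with independent coordinates equal to $-1$ with probability $2/3$ and to $2$ with probability $1/3$. Define

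$$X=\chi\Big(Y\,x(v_0,\xi)+\frac1{J+1}\Big(m^{-1/2}\zeta_0+\sum_{j=1}^Jx(v_j,\zeta_j)\Big)\Big). \tag{11}$$

The terms are centered and uncorrelated, and each has covariance proportional to $I$. So $X$ has identity covariance for some $\chi\in[0.69,0.71]$, and it has a density.

Suppose that $\lambda$ satisfies all edges. Then $b_v=e_{\lambda_v}$ defines a unit vector in $\mathcal W$. The variable $b^TX/\chi$ is within $1/4$ of $\{-1,2\}$ when $Y=1$, and within $1/4$ of $\{1,-2\}$ when $Y=-1$. These sets are strictly separated by the cubic $u(u^2-9/4)$, and the supports of $b^TX$ are at distance at least $\chi/2>1/3$. Thus the distribution is in $\mathcal P_1$.

We now show, for any instance, how to obtain a good labeling from a matrix $B$ with $\mathrm{Adv}(B)\ge\varepsilon$. We may assume that $B$ has orthonormal columns.

**Choice of scale.** Let $B_v$ be the block of $B$ at $v$, which has $R$ rows. Put

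$$S_v=B_v^TB_v,\qquad S=I/m+\sum_{j=1}^JS_{v_j}.$$

Call $v$ *dominated* if $S_v\preceq S$. Let $T=S+S_{v_0}$. The $J+1$ numbers $\mathrm{tr}(T^{-1}S_{v_j})$ are exchangeable and sum to at most $k$. If the one with $j=0$ is at most $1/2$, then $S_{v_0}\preceq T/2$, so $v_0$ is dominated. By Markov's inequality,

$$\Pr[v_0\text{ is not dominated}]\le2k/(J+1)\le\varepsilon/4. \tag{12}$$

Condition on $v_0,\dots,v_J$, which can only increase the average advantage, and put $B'=BS^{-1/2}$. The features are an invertible function of

$$Y\sum_i\xi_iz_i+(J+1)^{-1}Q^T\zeta,$$

where the $z_i$ are the rows of $B'_{v_0}$ and $Q$ has orthonormal columns.

Call $v$ *heavy* if it is dominated and some entry of $B'_v$ exceeds $\theta$ in absolute value. Suppose that $v_0$ is dominated but not heavy. Then $\sum_i|z_i|^3\le\theta k^{3/2}$. By Lemma 1, averaging a test function over $\zeta$ makes it $4\pi(J+1)$-Lipschitz. Convolving it further with $N(0,\sigma^2I)$ changes it by $O(J\sigma\sqrt k)$ and bounds its third directional derivatives by $O(\sigma^{-3})$.

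Now replace $\xi_i$ by $-\xi_i$, one coordinate at a time. The first two moments agree, so Taylor's theorem bounds the conditional advantage by

$$O\big(J\sigma\sqrt k+\sigma^{-3}\theta k^{3/2}\big).$$

Choose $\sigma$ and then $\theta$, depending only on $k$ and $\varepsilon$, to make this at most $\varepsilon/4$. Together with Eq. (12), this shows that $\Pr[v_0\text{ is heavy}]\ge\varepsilon/2$.

**Decoding.** Draw $v_1,\dots,v_J$, and let $b\in\mathcal W$ be a random column of $B'$. Independently for each $v$, assign the label $i$ with probability $b_{v,i}^2/\max(1,|b_v|^2)$, and an arbitrary label with the remaining probability.

Let $V'$ be the set of vertices with $|b_v|\le1$ and $\max_i|b_{v,i}|>\theta$. Its expected density is at least $\varepsilon/(2k)$. By Jensen's inequality, it spans an expected fraction at least $\varepsilon^2/(8k^2)$ of the edges.

For $v\in V'$, the set $L_v=\{i:|b_{v,i}|\ge\theta/(3t)\}$ has at most $9t^2/\theta^2$ elements. Discard an edge $e$ if $\pi_{ev}$ is not injective on $L_v$ for some endpoint $v\in V'$. This removes at most a fraction $81\beta t^4/\theta^4$ of the edges.

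Let $e=\{u,v\}$ be a remaining edge inside $V'$. Take $i$ with $|b_{u,i}|>\theta$, and put $j=\pi_{eu}(i)$. The left side of Eq. (10) exceeds $2\theta/3$ in absolute value. On the right side at most one term comes from $L_v$, and the others total at most $\theta/3$. So some $i'\in\pi_{ev}^{-1}(j)$ has $|b_{v,i'}|\ge\theta/3$. The edge is therefore satisfied with probability at least $\theta^4/9$.

Choose $\alpha=\theta^4\varepsilon^2/(288k^2)$, which determines $t$. Then choose $\beta$ so that $81\beta t^4/\theta^4\le\varepsilon^2/(16k^2)$. The expected fraction of satisfied edges is at least $2\alpha$, so with probability at least $\alpha$ the fraction is at least $\alpha$.

It follows that in the second case of Theorem 5 every $B$ with at most $k$ columns has $\mathrm{Adv}(B)<\varepsilon$. In the first case, pad the dimension to the size of the instance, run the supposed algorithm and decode its output. With constant probability this gives a labeling that cannot exist in the second case. Repeating the procedure puts NP in RP. ∎

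## 4 Extension to the kernel generalized variance

We return to the contrast function of [1]. Given a sample of size $N$, let $K_Y$ and $K_U$ be the centered Gaussian Gram matrices of the labels and of the features $U_i=B^TX_i$. With regularization constant $N\kappa$, put $R_Y=K_Y(K_Y+N\kappa I)^{-1}$, and define $R_U$ in the same way. Minimizing Eq. (18) of [1] is the same as maximizing

$$\hat I(B)=-\tfrac12\log\det(I-R_YR_U^2R_Y).$$

**Corollary 7.** *Fix $k$, $\kappa>0$ and the kernel widths. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximates the maximum of $\hat I(B)$ over $m\times k$ matrices with orthonormal columns within a constant factor on every sample.*

*Proof.* Draw $N=m^2$ points from the padded distribution in Eq. (11). Let $\tilde y$ be the centered label vector and $\hat y=\tilde y/|\tilde y|$. With high probability $|\tilde y|^2\ge N/2$. Since $K_Y$ is a fixed multiple of $\tilde y\tilde y^T$, we then have $R_Y=\omega\hat y\hat y^T$ with $\omega$ bounded away from 0 and 1. Thus $\hat I(B)$ is comparable to $|R_U\hat y|^2$.

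Let $\Phi$ be the Gaussian feature map, and put $M(B)=\|N^{-1}\sum_i\tilde y_i\Phi(U_i)\|$. Since $0\preceq K_U\preceq NI$, the number $\hat y^TR_U\hat y$ is comparable to $M(B)^2$. Also

$$(\hat y^TR_U\hat y)^2\le|R_U\hat y|^2\le\hat y^TR_U\hat y.$$

Hence $cM(B)^4\le\hat I(B)\le CM(B)^2$, with constants independent of $\varepsilon$.

Symmetrization and the contraction inequality [21] give

$$E\sup_{|a|\le s}\Big|\frac1N\sum_jY_je^{\mathrm ia^TX_j}-E\,Ye^{\mathrm ia^TX}\Big|^2=O\Big(\frac{1+s^2m}N\Big).$$

Integrating against the spectral measure of the kernel shows that $M(B)$ approaches $M_0(B)=\|E\,Y\Phi(B^TX)\|$ in probability, uniformly in $B$. Centering the labels contributes only $O_P(N^{-1/2})$.

In the second case of Theorem 5, $M_0(B)\le\mathrm{Adv}(B)<\varepsilon$ for all $B$. In the first case, let the first column of $B$ be the effective direction. The two conditional laws of $B^TX$ have second moments at most $2k$. Their first marginals are supported on $[-0.89,-0.51]\cup[1.2,1.6]$ and on its negative, which are disjoint. Such pairs of laws form a weakly compact set. On this set $M_0$ is continuous, and it is positive because the Gaussian kernel determines probabilities [1]. So $M_0(B)\ge c'>0$, with $c'$ independent of $\varepsilon$.

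Since $\varepsilon$ is arbitrary, a constant-factor approximation distinguishes the two cases with high probability. This gives $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## 5 Conclusion

We have shown that, under exponential time hypotheses, finding an effective subspace can be much harder than learning the regression itself. Isotropy, a density, a margin and exponential tails do not remove the difficulty. Neither does allowing the algorithm almost polynomially many features. A polynomial-time guarantee for KDR, or for any other method, must therefore assume more about the data.

These are worst-case results and do not conflict with the experiments in [1]. Our argument does not address tails lighter than exponential, and the exponent $c$ in Theorem 4 depends on the running time. We do not know whether one exponent works for all polynomial running times, or whether hardness under exponential tails follows from $\mathrm{NP}\ne\mathrm{RP}$ alone.

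## References

[1] K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimensionality reduction for supervised learning. *NIPS*, 2003.

[2] K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimension reduction in regression. *Ann. Statist.*, 37:1871–1905, 2009.

[3] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86, 1991.

[4] J. Bruna and D. Hsu. Survey on algorithms for multi-index models. arXiv:2504.05426.

[5] I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

[6] I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

[7] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

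[8] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

[9] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5, 1992.

[10] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *J. Comput. System Sci.*, 77, 2011.

[11] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman and P. Shor. The power of unentanglement. *Theory of Computing*, 5, 2009.

[12] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM*, 60, 2013.

[13] B. Barak, F. Brandão, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

[14] I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 145, 2009.

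[15] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[16] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[17] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[18] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[19] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12, 2016.

[20] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[21] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
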